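# How Often Must a Bad Arm Be Shown? Exposure Bounds for the $K$-Armed Dueling Bandit Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the *exposure* of a dueling bandit algorithm: the total number of comparisons involving an arm that loses to the Condorcet winner by at least $\epsilon$. We give one algorithm whose exposure is $\tilde O(\sum_j\max\{\Delta_j,\epsilon\}^{-2})$ for all $\epsilon$ at once, and a lower bound that matches up to logarithms. Unlike in ordinary bandits, every nearly optimal arm adds to the exposure of the bad ones. We determine this price, for large $K$, up to absolute constants. A price of $\psi(\epsilon)/\epsilon^2$ per arm is achievable at confidence $1-\delta$ if $\ln(1/\delta)\sum_k1/\psi(2^{-k})$ is below one constant, and impossible if it is above another.

## 1. Introduction

We ask how many times an algorithm for the *$K$-armed dueling bandit problem* (Yue et al., 2012) has to use bad arms. In ranker evaluation, each comparison is shown to a user. A long contest between two excellent rankers does little harm, but a poor ranker should leave the experiment early, however long that contest lasts.

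The question is suggested by the analysis of Relative Upper Confidence Bound (RUCB). Zoghi et al. (2013) bound the number of comparisons between arms $a_i$ and $a_j$ by roughly $\ln t/\min\{\Delta_i,\Delta_j\}^2$, where $\Delta_i$ is the margin by which the best arm beats $a_i$. Because of the minimum, this permits a terrible arm to be shown as often as a nearly optimal one.

In ordinary bandits, an arm needs only $\tilde O(\Delta_i^{-2})$ pulls, whatever the other gaps are (Even-Dar et al., 2006). With relative feedback, a bad arm may tie with every arm except the winner. Its weakness must then be discovered before the winner is known.

Our algorithm, AUDIT, tests each arm at every accuracy, at a rate proportional to how often the arm has been shown. It draws the opponents for these tests with a preference for arms that have already defeated others.

We make three contributions:

- An algorithm that needs neither a horizon nor a tolerance, assumes only a Condorcet winner, and has exposure $\tilde O(\sum_j\max\{\Delta_j,\epsilon\}^{-2})\le\tilde O(K/\epsilon^2)$ for every $\epsilon$.
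- A lower bound that matches this up to logarithms, for every list of bad gaps in $(0,\frac14]$ and every number of good arms.
- A characterization, up to absolute constants, of the achievable prices per arm. For example, a price of order $\epsilon^{-2}\ln(1/\epsilon)$ is impossible, while $\epsilon^{-2}\ln^{1.01}(1/\epsilon)$ is possible.

## 2. Problem Setting

There are $K\ge2$ arms. At each step the algorithm compares two arms $a_i,a_j$, possibly equal. Arm $a_i$ wins with probability $p_{ij}=1-p_{ji}$, independently of the past. An *instance* is a matrix $[p_{ij}]$ with a *Condorcet winner* $a_1$, meaning that $\Delta_j:=p_{1j}-\frac12>0$ for $j>1$. In the analysis we order the arms so that $0=\Delta_1<\Delta_2\le\dots\le\Delta_K$. The regret of a comparison is $(\Delta_i+\Delta_j)/2$.

Given $\epsilon>0$, the *bad* arms are those in $B(\epsilon):=\{j:\Delta_j\ge\epsilon\}$. The remaining $G(\epsilon)\ge1$ arms are *good*. The *exposure* $X(\epsilon)$ is the number of steps, over the entire infinite run, that involve a bad arm. Our benchmark is
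$$H(\epsilon):=\sum_{j=1}^K\frac1{\max\{\Delta_j,\epsilon\}^2}=\sum_{j\in B(\epsilon)}\frac1{\Delta_j^2}+\frac{G(\epsilon)}{\epsilon^2}.$$

For each *level* $k\ge1$, let $\epsilon_k:=2^{-k}$, and write $B_k,G_k,X_k$ for the quantities above at $\epsilon_k$. For $j>1$, let $\ell_j$ be the least $k$ with $j\in B_k$, so that $\Delta_j^{-2}\le4^{\ell_j}<4\Delta_j^{-2}$.

An algorithm is *$\delta$-correct* if, on every instance, with probability at least $1-\delta$ only finitely many steps involve a suboptimal arm. We write $N_i(t)$ for the number of steps up to $t$ that involve $a_i$, and $N_{ij}(t)$ for the number that compare $a_i$ with $a_j$. The symbol $\lesssim$ hides absolute constants, and $\tilde O$ also hides logarithms.

## 3. Related Work

Bounding the number of $\epsilon$-mistakes for all $\epsilon$ is the Uniform-PAC criterion of Dann et al. (2017), and lenient regret (Merlis & Mannor, 2021) is a close relative. We know of no study of either for dueling bandits. To compare what existing results imply, take $\epsilon=\frac14$ and let half the suboptimal arms have gap $\frac14$ and half have gap $1/K$. Our bound for this example is $\tilde O(K)$.

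The pairwise bounds for RUCB give $\tilde O(K^4)$. Round-robin elimination (Urvoy et al., 2013; Saha & Gaillard, 2022) compares each pair $\tilde O(\max\{\Delta_i,\Delta_j\}^{-2})$ times. This yields
$$X(\epsilon)=\tilde O\big(|B(\epsilon)|\,H(\epsilon)\big),$$
which is $\tilde O(K^2)$ in the example. We remove the factor $|B(\epsilon)|$.

Saha & Gaillard (2022) also obtain expected regret $O(\sum_{j>1}\ln T/\Delta_j)$ up to time $T$. Dividing by $\epsilon/2$ bounds the exposure. The result is again $\tilde O(K^2)$ in the example, and it diverges as $\Delta_2\to0$. The asymptotically optimal regret of Komiyama et al. (2015) concerns a fixed matrix as $T\to\infty$.

Maiti et al. (2024) identify the winner with $\tilde O(\sum_{j>1}\Delta_j^{-2})$ comparisons, which is $\tilde O(K^3)$ here. Saad et al. (2026) refine this using the whole matrix, and Wang & Ding (2026) treat identification and regret together in terms of the smallest gap. These bounds do not separate bad arms from good ones. PAC methods such as that of Falahatgar et al. (2017) take $\epsilon$ as an input.

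AUDIT is assembled from known devices:

- Sharing time between scales goes back to Levin (1973). Luby et al. (1993) show that an unknown scale costs a logarithm in restart problems.
- Serving the largest debt is the greedy rule of Dietz & Sleator (1987).
- The removal test is the CUSUM statistic of Page (1954).
- Abandoning unpromising matches follows work on finding a biased coin (Chandrasekaran & Karp, 2014; Jamieson et al., 2016). Our last lower bound uses their model of rare biased coins.
- The weights are a variant of the polynomial INF update (Audibert & Bubeck, 2009), which also underlies the algorithm of Saha & Gaillard.

## 4. Method

AUDIT takes a confidence $\delta\in(0,\frac12]$ and powers of two $\phi_1,\phi_2,\dots$ with $\sum_k1/\phi_k\le1$. Put
$$g_k:=\phi_k4^k,\qquad\beta(t):=\ln(4t^2/\delta)>2.$$

Assign to each level $k$ a residue class modulo $\phi_k$, with all classes disjoint. This can be done greedily in order of increasing $\phi_k$, since the earlier classes occupy fewer than $\phi_k$ residues. The algorithm runs through the positive integers, skips the unassigned ones, and gives one step to the owner of each of the others. Thus *any $\phi_k$ consecutive steps include one of level $k$*.

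Each level runs one *match* at a time, between a *defender* $d$ and a *challenger* $c$.

---

**Algorithm 1: AUDIT**

1. Set $A\gets\{1,\dots,K\}$ and $D_j^k,S_j^k\gets0$ for all $j,k$. Start an epoch.
2. For $t=1,2,\dots$, while $|A|>1$, perform Lines 3–9.
3. Let $k$ be the level of step $t$.
4. If level $k$ has no match, start one: take $d\in\arg\max_{j\in A}D_j^k$, draw $c\in A\setminus\{d\}$ with probability proportional to $(w_c^k)^2$, and set $Z^k\gets0$.
5. Compare the arms $a_c,a_d$ of the level-$k$ match. Let $Y=1$ if $a_c$ wins and $Y=-1$ otherwise.
6. At every level $\ell$, add $1$ to $D_c^\ell$ and to $D_d^\ell$, and add $1/|A|$ to $D_j^\ell$ for all $j\in A$. Then set $D_d^k\gets(D_d^k-12\phi_k)_+$.
7. Set $Z^k\gets Z^k+Y-\epsilon_k$ and $S_d^k\gets(S_d^k+Y-\epsilon_k/2)_+$.
8. If $S_d^k\ge\beta(t)/\epsilon_k$: remove $d$ from $A$, reward the challenger at every level whose defender is $d$, and end all matches involving $d$. If now $1<|A|\le m/2$, start an epoch.
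9. If $d$ was not removed and $Z^k\le-1/\epsilon_k$, end the level-$k$ match.

**Return** the remaining arm, and compare it with itself from then on.

*Starting an epoch:* end all matches, set $A_0\gets A$ and $m\gets|A|$, and set $w_j^k\gets1$ for all $j\in A_0$ and all $k$.

*Rewarding $c$ at level $k$:* add $1$ to $w_c^k$. Then replace each $w_j^k$, $j\in A_0$, by $w_j^k/(1+\lambda w_j^k)$, choosing $\lambda>0$ to restore $\sum_{j\in A_0}(w_j^k)^2=m$.

---

A match has three stages.

(1) The defender is the arm with the largest *debt* $D_j^k$ (Line 4). An arm incurs debt at all levels whenever it is shown, and repays it by defending (Line 6). A bad arm therefore cannot be shown often without being tested at the accuracy that would reveal it.

(2) The challenger is drawn using the weights. Under uniform draws, a defender would meet $a_1$ about once in $K$ matches, and removing all the bad arms could take order $K^2$ matches. The rewards reduce this to order $K$.

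(3) The match continues while the challenger keeps a sufficient lead (Line 9). The evidence $S_d^k$ is pooled over all challengers, so long matches cannot recur often without removing the defender (Line 8).

Levels that have not yet had a step all share the same state, so the algorithm stores finitely many numbers at any time.

## 5. Theoretical Results

We begin with three lemmas, proved in the appendix, and combine them into the upper bound of Theorem 4. Theorem 6 shows that $H(\epsilon)$ is the right benchmark, and Theorem 8 characterizes the price per arm.

**Lemma 1.** *The probability that AUDIT ever removes $a_1$ is at most $\delta/2$.*

For an interval $I$ of steps of the main loop, let the *load* $V_j(I)$ be the amount added to each debt of $a_j$ during $I$. It is at least the number of appearances of $a_j$ in $I$. Let $n_j^k(I)$ count the level-$k$ matches that begin in $I$ with defender $j$.

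**Lemma 2.** *On every run, if $I\subseteq[1,T]$ begins at the first step of an epoch, then for all $j$ and $k$,*
$$V_j(I)\lesssim g_k\big(n_j^k(I)+\beta(T)\ln K\big).$$

Arms are removed one at a time, so the epochs have deterministic sizes $m_1=K$ and $m_{e+1}=\lfloor m_e/2\rfloor$. Let $M_{e,k}$ count the level-$k$ matches of epoch $e$ that begin while $1\in A$ and have their defender in $B_k$. It is zero if the epoch is never reached.

**Lemma 3.** *For all $e$ and $k$, $\ \mathbb E\exp\big(M_{e,k}/(34m_e)\big)\le12$.*

Lemma 2 says that an arm shown often must defend often. Lemma 3 says that the bad arms together defend only $O(m_e)$ times in an epoch. The reason is that $a_1$ is drawn with probability at least $w_1^2/m_e$, while the sum of $w_1^{-2}$ over its rewards is bounded by a constant.

**Theorem 4.** *Let $L_k:=\ln(Kg_k/\delta)$. On every instance and for each $k$, with probability at least $1-\delta$, AUDIT never removes $a_1$ and satisfies*
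$$X_k\lesssim Kg_k\ln\tfrac1\delta+|B_k|\,g_kL_k\ln K.\tag{1}$$
*If $(\phi_k)$ is nondecreasing, then on the same event*
$$X_k\lesssim G_k\,g_k\ln\tfrac1\delta+L_k\ln K\sum_{j\in B_k}g_{\ell_j}.\tag{2}$$
*With $\ln\frac1\delta$ replaced by $\ln\frac k\delta$, these statements hold for all $k$ simultaneously with probability at least $1-\delta$.*

*Proof.* Let $\eta=\delta/4$ for a single $k$, and $\eta=\delta/(8k^2)$ for the simultaneous statement. Put $\theta:=\ln(12/\eta)\lesssim L_k$. For finitely many deterministic coefficients $\alpha_{e,\ell}\ge0$, Lemma 3, convexity of the exponential and Markov's inequality give
$$\sum_{e,\ell}\alpha_{e,\ell}M_{e,\ell}\le34\,\theta\sum_{e,\ell}\alpha_{e,\ell}m_e\tag{3}$$
with probability at least $1-\eta$. We use (3) at most twice for each $k$, and we assume that $a_1$ is never removed. By Lemma 1, the total failure probability is at most $\delta$ in both cases. We may assume $B_k\ne\emptyset$.

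*Proof of (1).* By (3), $\sum_eM_{e,k}\lesssim K\theta$. Suppose some $j\in B_k$ is in $A$ at the start of step $T$. Its load has grown by at least $1/K$ per step, so Lemma 2 gives
$$T/K\lesssim g_k\big(K\theta+\beta(T)\ln K\big).$$
Hence $T\lesssim K^2g_kL_k(1+\ln T)$. It follows that $\sqrt T\lesssim K^2g_kL_k$ and $\beta(T)\lesssim L_k$.

From now on, let $T$ be the last such step. No arm of $B_k$ is shown after $T$, so $X_k\le\sum_{j\in B_k}V_j([1,T])$. Lemma 2 now gives (1).

*Proof of (2).* Write $G=G_k$ and $W=\sum_{j\in B_k}g_{\ell_j}$, and note that $B_k=\{G+1,\dots,K\}$. We consider two kinds of epochs.

I. *Late epochs, with $m_e<8G$.* Their steps up to $T$ form one interval. Apply Lemma 2 on this interval to each $j\in B_k$ at its own level $\ell_j$. The exposure in these epochs is at most a constant times
$$\sum_{e\text{ late}}\sum_{\ell\le k}g_\ell M_{e,\ell}+WL_k\ln K.\tag{4}$$
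Both $m_e$ and $g_\ell$ vary at least geometrically, so $\sum_{e\text{ late}}\sum_{\ell\le k}g_\ell m_e\lesssim Gg_k$.

II. *Early epochs, with $m_e\ge8G$.* Here we bound the number of all steps. Let $i=\lceil m_e/4\rceil$ and $\ell(e)=\ell_i$, so that every $j\ge i$ lies in $B_{\ell(e)}$. Let $I_e$ be the part of the epoch within $[1,T]$, and suppose it is nonempty.

At the start of its last step, $A$ has more than $m_e/2$ elements, and fewer than $m_e/4$ of them are below $i$. So between $m_e/4$ and $m_e$ arms of $B_{\ell(e)}$ are present throughout $I_e$, each with load at least $|I_e|/m_e$. Summing Lemma 2 over them gives
$$|I_e|\lesssim g_{\ell(e)}\big(M_{e,\ell(e)}+m_eL_k\ln K\big).\tag{5}$$

There are at least $m_e/8$ indices $j$ with $m_e/8<j\le i$. Each lies in $B_k$ and has $g_{\ell_j}\ge g_{\ell(e)}$. A given $j\ge2$ occurs only when $4(j-1)<m_e<8j$, hence for at most two epochs. Therefore $\sum_{e\text{ early}}m_eg_{\ell(e)}\le16W$.

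Add (4) and the bounds (5), and apply (3) once to the resulting combination of the $M_{e,\ell}$. This gives $X_k\lesssim\theta(Gg_k+W)+WL_k\ln K$, which implies (2). ∎

**Corollary 5.** *Let $\phi_k$ be the least power of two that is at least $2k^2$. With probability at least $1-\delta$, for all $\epsilon\in(0,\frac12]$,*
$$X(\epsilon)\lesssim H(\epsilon)\,\ln K\,\ln^2\frac1\epsilon\,\ln\frac K{\epsilon\delta}.$$
*On the same event, AUDIT returns $a_1$ after $\tilde O(\sum_{j>1}\Delta_j^{-2})$ steps, and its regret over all time is $\tilde O(\sum_{j>1}\Delta_j^{-1})$.*

*Proof.* Use the simultaneous form of (2) with $\epsilon_k\le\epsilon<2\epsilon_k$, noting that $X(\epsilon)\le X_k$ and $H(\epsilon_k)\le4H(\epsilon)$. The main loop lasts $X(\Delta_2)$ steps, and $H(\Delta_2)\le2\sum_{j>1}\Delta_j^{-2}$. The regret is at most $\int_0^{1/2}X(\max\{\epsilon,\Delta_2\})\,d\epsilon$, and $\int_0^\infty\max\{\Delta,\epsilon\}^{-2}d\epsilon=2/\Delta$. ∎

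For the lower bounds, we fix $\delta\le\frac1{32}$ and use matrices with ties. Call $a_i$ a *weak winner* if $p_{ij}\ge\frac12$ for all $j$, and measure gaps from it. Raising each tied entry $p_{ij}$, $j\ne i$, to $\frac12+\eta$ produces an instance. This has two consequences.

**(T1)** If $P(X(\epsilon)>x)\le\delta$ for all small $\eta>0$, then the same holds at $\eta=0$. Indeed, the law of the first $T$ steps is continuous in $\eta$, and we can then let $T\to\infty$.

**(T2)** Under a $\delta$-correct algorithm, a weak winner satisfies $P(N_i(\infty)<\infty)\le\delta$. Indeed, the event $N_i(\infty)\le n$ has probability at most $\delta$ in the perturbed instance. That probability is at least $(1-2\eta)^n$ times the unperturbed one. Let $\eta\to0$ and then $n\to\infty$.

For a bounded stopping time $\sigma$, let $\mathrm{KL}_\sigma(P,Q)$ be the divergence between two laws of the history up to $\sigma$. For an event $E$ determined by that history, data processing gives $\mathrm{KL}_\sigma(P,Q)\ge P(E)\ln\frac1{Q(E)}-\ln2$. In particular,
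$$P(E)\ge\tfrac25,\quad Q(E)\le\delta+o(1)\quad\Longrightarrow\quad\mathrm{KL}_\sigma(P,Q)\ge\tfrac15\ln\tfrac1\delta-o(1).\tag{6}$$
Suppose two matrices differ only in the pair $(i,j)$, with entries $\frac12$ and $\frac12+\gamma$ in either order, where $\gamma\le\frac14$. The chain rule (see Kaufmann et al., 2016) then gives $\mathrm{KL}_\sigma(P,Q)\le4\gamma^2\,\mathbb E_PN_{ij}(\sigma)$.

**Theorem 6.** *Fix $G\ge1$ and $0<\epsilon=\gamma_1\le\dots\le\gamma_s\le\frac14$. Consider the instances with $G$ good arms and with $s$ bad arms of gaps $\gamma_1,\dots,\gamma_s$. If a $\delta$-correct algorithm has $P(X(\epsilon)>x)\le\delta$ on all of them, then*
$$x+1\ge\tfrac1{40}H(\epsilon)\ln\tfrac1\delta.$$

*Proof.* Designate arms $b_1,\dots,b_s$ as bad and the others as good. We treat the two terms of $H(\epsilon)$ separately.

I. Under $P$, let one good arm $i$ beat each $b_j$ by $\gamma_j$, with all other pairs tied. Let $E$ be the event that at most $x$ of the first $T$ steps involve any of $b_1,\dots,b_s$. Let $\sigma$ be the earlier of $T$ and the time this count exceeds $x$. By (T1), $P(E)\ge1-\delta$.

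Let $Q_j$ be obtained by tying $i$ with $b_j$. This makes $b_j$ a weak winner, so (T2) gives $Q_j(E)\le\delta+o(1)$ as $T\to\infty$. By (6),
$$4\gamma_j^2\,\mathbb E_PN_{ib_j}(\sigma)\ge\tfrac15\ln\tfrac1\delta-o(1).$$
Since $\sum_jN_{ib_j}(\sigma)\le x+1$, we obtain $x+1\ge\frac1{20}\ln\frac1\delta\sum_j\gamma_j^{-2}$.

II. Under $P$, now let every good arm beat $b_j$ by $\gamma_j$ for $j\ge2$, with all other pairs tied. Then $b_1$ is a weak winner. By (T2), the event $E=\{N_{b_1}(T)>x\}$ has $P(E)\ge\frac25$ for large $T$. Let $\sigma$ be the earlier of $T$ and the time $N_{b_1}$ exceeds $x$.

For a good arm $i$, let $Q_i$ be obtained by making $i$ beat $b_1$ by $\epsilon$. Then $i$ is a weak winner with the prescribed bad gaps, so $Q_i(E)\le\delta$ by (T1). By (6), $4\epsilon^2\,\mathbb E_PN_{ib_1}(\sigma)\ge\frac15\ln\frac1\delta$. Summing over the good arms gives $x+1\ge\frac1{20}G\epsilon^{-2}\ln\frac1\delta$.

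Averaging the two bounds proves the theorem. ∎

Thus each good arm costs order $\epsilon^{-2}\ln(1/\delta)$ in the worst case, even when $\epsilon$ is known. Theorem 4 pays an extra factor $\phi_k$. This factor can be constant at any one level, but the sequence must satisfy $\sum_k1/\phi_k\le1$. We next show that every algorithm faces the same constraint. The reason is that a record of wins and losses can be borderline evidence for only a few values of $\epsilon$ at a time.

**Lemma 7.** *For any integers $u,v\ge0$, at most seven levels $k\ge3$ satisfy*
$$(1+2\epsilon_k)^u(1-2\epsilon_k)^v\in\big[\tfrac65,\tfrac{10}3\big].$$

The proof is in the appendix.

Call a positive sequence $(\psi_k)_{k\ge3}$ *achievable* if there are numbers $\rho_k(K)\ge0$, with $\rho_k(K)=o(K)$ for each fixed $k$, such that for every $K$ some algorithm satisfies
$$P\Big(X_k>K\frac{\psi_k}{\epsilon_k^2}+|B_k|\,\rho_k(K)\Big)\le\delta\tag{7}$$
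on every $K$-armed instance and for every $k\ge3$. The second term lets each bad arm have any cost of its own that is sublinear in $K$. The definition therefore isolates the price of the good arms.

**Theorem 8.** *There are absolute constants $c_1,c_2>0$ such that, for every $\delta\le\frac1{32}$,*
$$\sum_{k\ge3}\frac{\ln(1/\delta)}{\psi_k}\le c_1\ \Longrightarrow\ (\psi_k)\text{ is achievable}\ \Longrightarrow\ \sum_{k\ge3}\frac{\ln(1/\delta)}{\psi_k}\le c_2.$$

*Proof.* Let $C$ be the constant in (1) and put $c_1=1/(4C)$. Take $\phi_1=\phi_2=4$. For $k\ge3$, let $\phi_k$ be the largest power of two not exceeding $\psi_k/(C\ln\frac1\delta)$. Then $\sum_k1/\phi_k\le1$, and (1) gives (7) with $\rho_k(K)=Cg_kL_k\ln K$. This proves the first implication.

Conversely, assume (7). The algorithms are $\delta$-correct, as one sees by taking $\epsilon_k\le\Delta_2$. Fix a finite set $\mathcal K$ of levels $k\ge3$ and let $K\to\infty$. Choose integers $n=n(K)$ such that
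$$n\to\infty,\qquad n/K\to0,\qquad\rho_k(K)/n\to0\quad\text{for }k\in\mathcal K.$$

*Step 1: a neglected arm.* Let $P$ be the law when all pairs are tied. Let $\tau$ be the first time at which at least $K/2$ arms have each appeared at least $n$ times. Every arm is a weak winner, so (T2) and Markov's inequality give $P(\tau<\infty)\ge1-2\delta\ge\frac{15}{16}$.

At time $\tau$, more than $K/2-2$ arms have appeared fewer than $n$ times. For large $K$, averaging over the arms therefore gives an arm $i$ and a finite $T$ such that
$$E:=\{\tau\le T,\ N_i(\tau)<n\}$$
has $P(E)\ge\frac25$. Let $\sigma$ be the earliest of $T$, $\tau$ and the $n$th appearance of $a_i$.

*Step 2: alternatives.* For $k\in\mathcal K$, put $f_k=16\psi_k4^k/n$, so that $f_k\to0$ and $f_kK\to\infty$. Under $Q_k$, mark each $j\ne i$ independently with probability $f_k$, and let $a_i$ beat the marked arms by $\epsilon_k$. All other pairs stay tied. Then $a_i$ is a weak winner and $B_k$ is the marked set.

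Suppose $a_i$ has $u_j$ wins and $v_j$ losses against $a_j$ by time $\sigma$. The density of the history under $Q_k$ relative to $P$ is
$$\prod_{j\ne i}\big(1-f_k+f_k\Lambda_j^k\big),\qquad\Lambda_j^k:=(1+2\epsilon_k)^{u_j}(1-2\epsilon_k)^{v_j}.$$

On $E$, at least $K/2-n\ge K/3$ arms have appeared $n$ times without meeting $a_i$. Given the history, these arms are still marked independently with probability $f_k$. Outside an event of probability $o(1)$, at least $f_kK/4$ of them are marked and $|B_k|\le2f_kK$. A step involves at most two arms, so in that case
$$X_k\ge nf_kK/8=2K\psi_k4^k,\qquad|B_k|\,\rho_k(K)=o(K).$$
By (7) and (T1), $Q_k(E)\le\delta+o(1)$. Hence (6) gives
$$\mathrm{KL}_\sigma(P,Q_k)\ge\tfrac15\ln\tfrac1\delta-o(1).\tag{8}$$

*Step 3: only large likelihood ratios contribute.* Define the convex, continuously differentiable function
$$h(\lambda)=\begin{cases}0,&\lambda\le\frac32,\\ \frac12(\lambda-\frac32)^2,&\frac32\le\lambda\le\frac52,\\ \lambda-2,&\lambda\ge\frac52.\end{cases}$$
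Put $x_j=f_k(\Lambda_j^k-1)$. Optional stopping gives $\mathbb E_Px_j=0$, so
$$\mathrm{KL}_\sigma(P,Q_k)=\sum_{j\ne i}\mathbb E_P\big[x_j-\ln(1+x_j)\big].$$
At most $n$ of the $x_j$ are nonzero. If $\Lambda_j^k\le3$ and $f_k\le\frac12$, the bracket is at most $x_j^2\le4f_k^2$. If $\Lambda_j^k>3$, it is at most $x_j\le2f_kh(\Lambda_j^k)$. Since $nf_k^2\to0$,
$$\mathrm{KL}_\sigma(P,Q_k)\le o(1)+\frac{32\psi_k}{n}\,4^k\sum_{j\ne i}\mathbb E_Ph(\Lambda_j^k).\tag{9}$$

*Step 4: the levels share one budget.* View the $\Lambda_j^k$ as processes started at $1$. Under $P$, a comparison of $a_i$ with $a_j$ multiplies the current value $\lambda$ of $\Lambda_j^k$ by $1\pm2\epsilon_k$ with equal probabilities.

The function $h$ is affine on each side of $[\frac32,\frac52]$, and $2\epsilon_k\le\frac14$. So the expected change in $h(\Lambda_j^k)$ is zero unless $\lambda\in[\frac65,\frac{10}3]$. In that case it is at most $\frac12(2\epsilon_k\lambda)^2\le23\cdot4^{-k}$, because $h'$ is 1-Lipschitz.

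By Lemma 7, each comparison involving $a_i$ therefore raises $\sum_{k\in\mathcal K}4^k\sum_jh(\Lambda_j^k)$ by at most $7\cdot23=161$ in conditional expectation. There are at most $n$ such comparisons up to $\sigma$, so
$$\sum_{k\in\mathcal K}4^k\sum_{j\ne i}\mathbb E_Ph(\Lambda_j^k)\le161\,n.$$

Divide (8) and (9) by $\psi_k$, sum over $\mathcal K$, and let $K\to\infty$. This gives $\sum_{k\in\mathcal K}\ln(1/\delta)/\psi_k\le5\cdot32\cdot161$. As $\mathcal K$ was arbitrary, the second implication follows. ∎

**Remark 9.** The proof of Theorem 4 uses the distribution of an outcome only when $a_1$ takes part in the comparison. The upper bounds therefore remain valid if an adversary who sees the past decides all comparisons between suboptimal arms.

## 6. Conclusions

This paper showed that a Condorcet winner suffices to keep the exposure at $\tilde O(H(\epsilon))$ for every $\epsilon$, however hard the winner is to identify. The same run attains, up to logarithms, the known regret and identification rates in terms of the gaps $\Delta_j$. Good arms necessarily add to the exposure of bad ones, and one summability condition describes their price.

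Two questions remain open. First, the logarithmic factors on the bad arms' own term in (2) are not matched by Theorem 6. They also leave our regret bound with more logarithms than the expected regret bound of Saha & Gaillard (2022). Second, Theorem 8 concerns one algorithm that has confidence $1-\delta$ at each level. Requiring a single event for all levels replaces $\ln(1/\delta)$ by $\ln(k/\delta)$ in our upper bound, and we do not know whether this is necessary.

## 7. Appendix

We use two standard facts. Hoeffding's lemma gives $\mathbb Ee^{\lambda Y}\le e^{\lambda\mathbb EY+\lambda^2/2}$ for $Y\in\{-1,1\}$. Ville's inequality says that a nonnegative supermartingale started at $1$ ever reaches $x$ with probability at most $1/x$.

### 7.1 Proof of Lemma 1

Suppose level $k$ removes $a_1$ at step $t$. Then $S_1^k$ equals the sum of $Y-\epsilon_k/2$ over the level-$k$ comparisons that $a_1$ defended in $[s,t]$, for some step $s\le t$ of level $k$. This sum is at least $\beta(s)/\epsilon_k$.

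Now fix $s$, which determines $k$. When $a_1$ defends, the conditional mean of $Y$ is at most $0$. So the exponential of $\epsilon_k$ times the sum started at $s$ is a supermartingale. It reaches $e^{\beta(s)}$ with probability at most $\delta/(4s^2)$. Summing over $s$ gives at most $\delta/2$. ∎

### 7.2 Proof of Lemma 2

Fix $k$, drop it from superscripts, and write $\epsilon=\epsilon_k$ and $\beta=\beta(T)$. All steps considered are at most $T$.

*Lengths of matches.* Suppose $a_j$ defends $x$ comparisons in $n$ successive level-$k$ matches in which it is the defender. The last match may be unfinished. By Line 9, the score $Z$ of each match always exceeds $-1/\epsilon-1-\epsilon\ge-2/\epsilon$. After these comparisons,
$$S_j\ge\sum(Y-\epsilon/2)\ge x\epsilon/2-2n/\epsilon.$$
Line 8 ensures that $S_j\le\beta/\epsilon+1$ at all times. Since $\beta>2$, it follows that
$$x\le4^k(4n+3\beta).\tag{10}$$
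In particular, a single match has at most $5\beta4^k$ comparisons.

*Sizes of debts.* Put $U=30\beta g_k$. Divide time into periods, each starting at the first step of a level-$k$ match and ending just before the next such match starts. A period whose match has $x$ comparisons contains at most $x\phi_k$ steps. Each step adds $3$ to the total debt, so the period adds at most $yU$, where $y:=3x\phi_k/U\le\frac12$.

We claim that at the start of every period,
$$\Phi:=\sum_{j\in A}e^{D_j/U}\le Ke^{5/2}.$$
This holds for the first period, which is preceded by fewer than $\phi_k$ steps. For the induction, let $zU$ be the defender's debt at the start of a period. It is the largest debt in $A$.

If $z<2$, all debts in $A$ are below $\frac52U$ at the end of the period, and the claim persists.

If $z\ge2$, the repayments total $12x\phi_k=4yU\le2U$, so none is truncated. The defender's term of $\Phi$ then falls by at least $e^z(1-e^{-3y})$. The other terms together rise by at most $e^z(e^y-1)$, since $y\mapsto e^y-1$ is superadditive. By convexity, $e^y+e^{-3y}\le2$ on $[0,\frac12]$, so $\Phi$ does not increase. Removing arms only decreases $\Phi$.

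This proves the claim. Hence no debt ever exceeds $U(3+\ln K)$.

*The load.* The load $V_j(I)$ is at most the debt of $a_j$ at the end of $I$ plus its repayments during $I$. Because $I$ begins with an epoch, every match played in $I$ starts in $I$. So (10) gives
$$V_j(I)\le30\beta g_k(3+\ln K)+12g_k\big(4n_j^k(I)+3\beta\big),$$
which proves the lemma. ∎

### 7.3 Proof of Lemma 3

Fix the epoch and the level, and write $m=m_e$, $M=M_{e,k}$ and $\epsilon=\epsilon_k$.

*The weights.* In a reward, let $w'$ and $w''$ be the weights just before and just after normalization. Then
$$w_j'-w_j''=\lambda w_j'w_j''\ge\lambda(w_j'')^2,$$
so normalization lowers $\sum_jw_j$ by at least $\lambda m$. This sum starts at $m$, stays positive, and gains $1$ in each of at most $m$ rewards. The values of $\lambda$ therefore add up to at most $2$.

We may assume $1\in A_0$, since otherwise $M=0$. The quantity $1/w_1$ starts at $1$ and increases only by $\lambda$ at each normalization. Hence $w_1\ge\frac13$ throughout, and the decreases of $1/w_1$ total at most $3$. When $a_1$ is rewarded at weight $w_1$, the increment lowers $1/w_1$ by
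$$\frac1{w_1(w_1+1)}\ge\frac1{4w_1^2}.$$
Consequently,
$$\sum_{\text{rewards of }a_1}w_1^{-2}\le12.\tag{11}$$

*The matches.* Generate the outcomes of each match with challenger $a_1$ from a fresh infinite i.i.d. sequence. Call a match counted by $M$ *persistent* if its challenger is $a_1$ and all partial sums of $Y-\epsilon$ along its infinite sequence exceed $-1/\epsilon$.

The challenger is $a_1$ with probability at least $w_1^2/m$. In that case $\mathbb EY\ge2\epsilon$, so $\exp(-2\epsilon\sum(Y-\epsilon))$ is a supermartingale. The match is then persistent with probability at least $1-e^{-2}$.

For $n\le M$, let $\xi_n=w_1^{-2}$ if the $n$th counted match is persistent, and $\xi_n=0$ otherwise. Here $w_1$ is taken at the start of the match, and it does not change until the match ends. For $n>M$, let $\xi_n=9$. Then $0\le\xi_n\le9$. Conditionally on the history before the $n$th draw and on the full sequences of the earlier counted matches, $\xi_n$ has mean at least $(1-e^{-2})/m$.

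Line 9 never ends a persistent match. So such a match either ends with a reward for $a_1$ or is the last one counted. By (11), $\sum_{n\le M}\xi_n\le12+9=21$.

Since $e^{-\xi/9}\le1-(1-e^{-1})\xi/9$ on $[0,9]$, the conditional mean of $e^{-\xi_n/9}$ is at most $e^{-1/(17m)}$. Therefore
$$P(M\ge n)\le P\Big(\sum_{i\le n}\xi_i\le21\Big)\le e^{7/3}e^{-n/(17m)}.$$
It follows that $P(M/(34m)>y)\le11e^{-2y}$ for all $y\ge0$, and so
$$\mathbb Ee^{M/(34m)}\le1+\int_0^\infty11e^{-y}\,dy=12.\qquad∎$$

### 7.4 Proof of Lemma 7

Let $r=u+v$, $s=u-v$ and $F(x)=u\ln(1+x)+v\ln(1-x)$. We must count the points $x=2\epsilon_k\le\frac14$ with $\ln\frac65\le F(x)\le\ln\frac{10}3$.

On $[0,\frac14]$ we have $\frac{16}{25}r\le-F''\le\frac{16}9r$, and hence
$$sx-\tfrac89rx^2\le F(x)\le sx-\tfrac8{25}rx^2.$$
Thus $F(x)>0$ requires $s>0$ and $x<25s/(8r)$. The interval from $s/(2r)$ to $25s/(8r)$ has endpoint ratio less than $8$, so it contains at most three powers of two.

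If $x\le s/(2r)$, then $\frac59sx\le F(x)\le sx$, which forces
$$\ln\tfrac65\le sx\le\tfrac95\ln\tfrac{10}3.$$
This range has endpoint ratio less than $16$, so it admits at most four more values of $x$. ∎
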